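# The Sharp Threshold for Support Vector Proliferation under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the hard-margin support vector machine coincides with the minimum-norm interpolator of the labels, for independent sub-Gaussian features with an arbitrary covariance spectrum. Earlier necessary conditions and sufficient conditions meet only for nearly isotropic spectra. We show that the coincidence is decided by one scalar random variable: the margin of population ridge regression plus independent Gaussian noise, whose variance is the statistical cost of interpolation. The two methods agree when $n$ copies of this variable stay below $1-\varepsilon$, and disagree when one of them exceeds $1+\varepsilon$. In particular, agreement requires benign overfitting at rate $1/(2\log n)$. For the fixed spectrum $\lambda_j=j^{-1}\log^{-\gamma}(j+1)$, which is benign for every $\gamma>1$, the transition with uninformative labels occurs at $\gamma=3/2$.

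## 1 Introduction

The hard-margin support vector machine (SVM) and minimum-norm least squares are two standard ways to fit a linear classifier. They are also the classifiers that gradient descent selects under the logistic loss (Soudry et al., 2018) and the square loss. Muthukumar et al. (2021) discovered that in high dimension the two can be identical, because every training point becomes a support vector. This phenomenon is called *support vector proliferation* (SVP). It transfers guarantees from regression to classification in regimes where margin bounds are vacuous. Hsu et al. (2021) proved that SVP occurs when the trace of the covariance exceeds its top eigenvalue by a factor of order $n\log n$. Ardeshir et al. (2021) proved a converse for sufficiently flat spectra, and located the threshold $d=2n\log n$ for isotropic Gaussian features.

These results do not settle the question for a general covariance. The spectra of interest in benign overfitting have a few large eigenvalues and a long tail (Bartlett et al., 2020), and they can violate the hypotheses of both results. Kaushik et al. (2023) gave sufficient conditions that allow large eigenvalues, and related them to harmless interpolation of noise. To our knowledge, no matching necessary and sufficient condition is known for general spectra, even for Gaussian features with labels independent of the inputs.

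In this paper, we give such a condition. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues, and define $\kappa$, $V$ and $\sigma$ by

$$\sum_j\frac{\lambda_j}{\lambda_j+\kappa}=n,\qquad V=\frac1n\sum_j\Big(\frac{\lambda_j}{\lambda_j+\kappa}\Big)^2,\qquad \sigma^2=V\cdot\mathbb E\,(y-f(x))^2,$$

where $f$ is the population ridge predictor with penalty $\kappa$. Our results can be summarized as follows.

**Theorem 1.1 (Informal version of Theorems 2.3 and 3.1).** *Suppose that the features have independent sub-Gaussian coordinates, and that the labels are not almost exactly linear in the features. For every spectrum, the following hold.*

1. ***(General features)*** *Let $g\sim N(0,1)$ be independent of $(x,y)$. With high probability, SVP occurs if $\mathbb P(yf(x)+\sigma g>1-\varepsilon)\ll1/n$, and fails if $\mathbb P(yf(x)+\sigma g>1+\varepsilon)\gg1/n$.*
2. ***(Gaussian features)*** *For noiseless halfspace, logistic, probit or uniformly random labels, the threshold is $\mathbb Ef(x)^2+V=1/(2\log n)$.*

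Our main contributions are as follows.

- We characterize SVP with no assumption on the spectrum. It may have any number of spikes of any size, decay at any rate, and be infinite-dimensional.
- We prove that benign overfitting is necessary for SVP. The quantity $\sigma^2$ measures the variance caused by interpolation, and SVP fails once it exceeds $(1+\varepsilon)/(2\log n)$. The constant is optimal.
- We show that SVP can occur for one fixed distribution as $n\to\infty$, where the effective dimensions used in earlier criteria stay bounded. We find the critical exponent for the benign spectra of Bartlett et al. (2020).
- On the technical side, we handle spectra for which the interpolator does not concentrate. We show that the predictors whose test margin rarely exceeds one form a set of low complexity, and that the interpolator avoids this set unless $V\to0$.

## 2 Support Vector Proliferation with Independent Features

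We use the independent features model of Hsu et al. (2021). Let $n<d\le\infty$ and $\Lambda=\mathrm{diag}(\lambda_j)_{j\le d}$, where $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\sum_j\lambda_j<\infty$. The training data are $n$ independent copies $(x_i,y_i)$ of $(x,y)$, with $x=\Lambda^{1/2}z$ and $y\in\{\pm1\}$. The label may depend on $z$ in any way. The SVM is

$$\theta_{\rm svm}=\arg\min\{\|\theta\|:\ y_i\langle\theta,x_i\rangle\ge1\text{ for all }i\in[n]\}.$$

We write $\mathsf{SVP}$ for the event that this problem is feasible and all $n$ constraints are tight at $\theta_{\rm svm}$. Equivalently, $\theta_{\rm svm}$ equals the minimum-norm solution $\hat\theta$ of $\langle\theta,x_i\rangle=y_i$, $i\in[n]$.

Since $d>n$, the equation for $\kappa$ in Section 1 has a unique positive solution. Define

$$\ell_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad L=\mathrm{diag}(\ell_j),\qquad b=\mathbb E[yz],\qquad\beta=Lb.$$

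Thus $\operatorname{tr}L=n$ and $\operatorname{tr}L^2=nV$. The minimizer of $\mathbb E(y-\langle\theta,x\rangle)^2+\kappa\|\theta\|^2$ gives the predictor $f(x)=\langle\beta,z\rangle$. We denote its margin by $\mu=yf(x)$ and its residual by $r=y-f(x)$. Finally, with $g\sim N(0,1)$ independent of $(x,y)$, we set

$$\sigma^2=V\,\mathbb Er^2,\qquad q(t)=\mathbb P(\mu+\sigma g>t).$$

### 2.1 The Threshold for an Arbitrary Spectrum

All limits are taken as $n\to\infty$. The dimension, the spectrum and the law of $(z,y)$ may depend on $n$, but the constants $\nu$ and $c_0$ below may not.

**Assumption 2.1.** The coordinates of $z$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\nu$.

**Assumption 2.2.** $\|b\|\le1-c_0$ for some $c_0>0$.

Assumption 2.1 covers every centered Gaussian distribution after a rotation. The square loss of the best linear predictor is $1-\|b\|^2$, so Assumption 2.2 only excludes $\pm1$ labels that are almost exactly linear in the features. It holds automatically for Gaussian features, where $\|b\|\le\sqrt{2/\pi}$. It also holds whenever labels are flipped at a constant rate. Since $\mathbb Er^2=1-\|b\|^2+\|(I-L)b\|^2$, it implies

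$$c_0V\le\sigma^2\le V.\tag{2.1}$$

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and fix $\varepsilon\in(0,1)$.*

1. *If $n\,q(1-\varepsilon)\to0$, then $\mathbb P(\mathsf{SVP})\to1$.*
2. *If $n\,q(1+\varepsilon)\to\infty$, then $\mathbb P(\mathsf{SVP})\to0$.*

The criterion is deterministic and involves no random matrix. It leaves undecided only the critical case in which neither hypothesis holds for any $\varepsilon$. The next corollary isolates the role of the spectrum.

**Corollary 2.4.** *Under Assumptions 2.1 and 2.2, if $\liminf2\sigma^2\log n>1$, then $\mathbb P(\mathsf{SVP})\to0$. If $b=0$, then $\sigma^2=V$, and $\limsup2V\log n<1$ implies $\mathbb P(\mathsf{SVP})\to1$.*

The ratio $V/(1-V)$ is the usual deterministic equivalent for the variance of ridgeless regression per unit of noise (Hastie et al., 2022; Cheng and Montanari, 2024). We therefore call $V\to0$ the *benign regime*. For uninformative labels, Corollary 2.4 says that SVP occurs precisely when overfitting is benign at rate $1/(2\log n)$.

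**Comparison with criteria based on effective dimensions.** Let $d_2=\|\lambda\|_1^2/\|\lambda\|_2^2$ and $d_\infty=\|\lambda\|_1/\lambda_1$. Hsu et al. (2021) prove SVP when $d_\infty\gtrsim n\log n$. For fixed labels, Ardeshir et al. (2021) rule it out when $d_2\lesssim n\log n$, $d_\infty\gtrsim n$ and $d_\infty^2\gtrsim nd_2$. Neither result applies when $d_\infty\ll n$, and Section 3.2 shows that both outcomes occur with $d_2,d_\infty=O(1)$. When $\Lambda=I$ we have $V=n/d$, so Corollary 2.4 agrees with the known threshold $d=2n\log n$. Unlike the two results above, ours is asymptotic.

**Comparison with results for spiked and kernel models.** Kaushik et al. (2023) allow large leading eigenvalues and dependent features, assuming that $\mathbb E[y\mid x]$ lies in the span of the leading eigenfunctions. Their sufficient conditions ask for harmless interpolation and for attenuation of the signal by an operator analogous to $L$. For independent features, Theorem 2.3 gives the exact trade-off between these two effects and proves the converse. It requires neither a well-specified model nor a prescribed split of the spectrum.

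## 3 Support Vector Proliferation in Concrete Models

We now evaluate the criterion in two settings.

### 3.1 The Threshold for Gaussian Features

**Theorem 3.1.** *Let the coordinates of $z$ be independent standard Gaussians. Suppose that $\mathbb P(y=1\mid z)=\varphi(\langle v,z\rangle)$, where $\|v\|=1$ and $t(\varphi(t)-1/2)\ge0$ for all $t$. Define*

$$\Psi=\|\beta\|^2+V=\sum_j\ell_j^2\Big(b_j^2+\frac1n\Big).$$

*Then $\mathbb P(\mathsf{SVP})\to1$ if $\limsup2\Psi\log n<1$, and $\mathbb P(\mathsf{SVP})\to0$ if $\liminf2\Psi\log n>1$.*

Thus the learned signal and the interpolation noise share one budget of $1/(2\log n)$. A direction with $b_j=0$ contributes at most $1/n$ to $\Psi$, however large its eigenvalue.

### 3.2 An Example Where Proliferation Occurs for a Fixed Distribution

**Example 3.2.** The law of $(x,y)$ does not depend on $n$ and satisfies Assumptions 2.1 and 2.2. We have $d=\infty$ and $\lambda_j=j^{-1}\log^{-\gamma}(j+1)$ with $\gamma>1$. Finitely many $b_j$ are nonzero, and the corresponding coordinates $z_j$ are bounded. Let $\mu_*=\operatorname{ess\,sup}y\langle b,z\rangle$.

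Bartlett et al. (2020) showed that these spectra are benign for every $\gamma>1$. Proliferation is more demanding.

**Theorem 3.3.** *In Example 3.2, $V\log n\to\gamma-1$, and*

$$\mathbb P(\mathsf{SVP})\to\begin{cases}1&\text{if }\ \mu_*+\sqrt{2(\gamma-1)(1-\|b\|^2)}<1,\\0&\text{if }\ \mu_*+\sqrt{2(\gamma-1)(1-\|b\|^2)}>1.\end{cases}$$

*In particular, if the labels are independent of the features, then the critical exponent is $\gamma=3/2$.*

Suppose instead that $z_1$ is Rademacher and that $y$ is $\operatorname{sign}(z_1)$ flipped with probability $\delta\in(0,1/2)$. The critical exponent is then $1+\delta/(2-2\delta)$. With Gaussian features and the same label rule, Theorem 3.1 shows that SVP fails for every $\gamma$. Hence the covariance alone does not determine the threshold when a strong feature carries signal.

## 4 Overview of the Proof Technique

Let $Z$ be the matrix with rows $z_i^\top$, let $\mathbf y$ be the label vector, and let $K=Z\Lambda Z^\top$. We work with the whitened interpolator $u=\Lambda^{1/2}\hat\theta$, so that $\langle\hat\theta,x\rangle=\langle u,z\rangle$. Let $u^{(i)}$ be the same vector for the sample without point $i$. Either vector is set to zero if interpolation is infeasible. When $K$ is invertible, we write

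$$\alpha=K^{-1}\mathbf y,\qquad H=\Lambda Z^\top K^{-1},\qquad\text{so that}\quad u=\Lambda Z^\top\alpha=H\mathbf y.$$

The pair $(z,y)$ always denotes a test point independent of the sample. We write "w.h.p." for "with probability tending to one".

### 4.1 Reduction to the Margin of a Test Point

For a square-summable vector $w$, let $p(w)=\mathbb P(y\langle w,z\rangle>1)$, where the probability is over the test point only.

**Lemma 4.1.** *If $K$ is invertible, then $u-u^{(i)}=(y_i-\langle u^{(i)},z_i\rangle)He_i$. If in addition $y_i\langle u^{(i)},z_i\rangle<1$ for all $i$, then $\mathsf{SVP}$ holds.*

**Lemma 4.2.** $\mathbb E[\mathbf 1_{\mathsf{SVP}}\,p(u)]\le1/(n+1)$.

The criterion in Lemma 4.1 is due to Hsu et al. (2021). Lemma 4.2 is an instance of the exchangeability argument used for random convex programs (Gärtner and Welzl, 2001; Campi and Garatti, 2008). Together they reduce the problem to the upper tail of the test margin at probability $1/n$.

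### 4.2 Linearization and Gaussian Tails in the Benign Regime

Let $r_i=y_i-\langle\beta,z_i\rangle$, and define

$$\zeta=\frac1n\sum_{i=1}^n\big(r_iz_i-\mathbb E[rz]\big),\qquad\xi=L\zeta.$$

**Lemma 4.3.** *Suppose that $V\to0$. Then w.h.p. $K$ is invertible and $\|H\|\le C/\sqrt n$. Moreover,*

$$\|\xi\|=O_P(\sqrt V),\qquad\|u-\beta-\xi\|=o_P(\sqrt V).$$

The remainder is smaller than the noise $\xi$ even when the signal $\beta$ has constant size. This is the accuracy needed for the sharp constant.

A label rule could in principle be anti-aligned with $\langle\xi,z\rangle$ on rare events. The next lemma excludes this. The noise has Gaussian tails on any prescribed event of polynomially small probability.

**Lemma 4.4.** *Suppose that $N:=\sigma^{-2}$ satisfies $N\to\infty$ and $N=O(\log n)$. Fix $0<h<h'$, and let $A=A_n$ be an event that depends only on $(z,y)$.*

1. *For large $n$, we have $\mathbb P(A,\ y\langle\xi,z\rangle>h)\le2\,\mathbb P(A)e^{-Nh^2/2}+n^{-2}$. The same holds if one summand is omitted from $\xi$.*
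2. *If $\mathbb P(A)\ge n^{-2}$, then w.h.p.*

$$\mathbb P(A,\ y\langle\xi,z\rangle>h\mid\xi)\ge\mathbb P(A)e^{-Nh'^2/2},\qquad\mathbb P(A,\ y\langle\xi,z\rangle>-h\mid\xi)\ge\tfrac12\mathbb P(A).$$

### 4.3 Failure of Proliferation Outside the Benign Regime

If $V$ does not vanish, then $u$ need not concentrate or even stay bounded. We therefore argue without approximating it. By Lemma 4.2, SVP essentially forces $u$ into the deterministic set

$$\mathcal G=\{w:\ p(w)\le n^{-1/2}\}.$$

If $\langle w,z\rangle>1$ and $\langle w',z\rangle<-1$, then one of the two margins exceeds one, whatever the label is. Two members of $\mathcal G$ can thus rarely disagree in this way, which makes $\mathcal G$ small. Write $t_w=1/\max\{1,\|w\|\}$ and $\hat w=t_ww$.

**Lemma 4.5.** *Every sequence of sample sizes has a subsequence along which there are deterministic vectors $v=v_n$ and numbers $\delta_n\to0$ with the following property. For each $w\in\mathcal G$, there is a set $S$ of at most $2\sqrt n$ coordinates such that $\hat w_{S^c}$ is within distance $\delta_n$ of a multiple of $v_{S^c}$.*

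On the other hand, when $V$ is bounded below, order $n$ coordinates of $u$ respond to the noise in the sample. A small-ball estimate and a union bound over a net of $\mathcal G$ then give the following result.

**Lemma 4.6.** *If $\liminf V>0$, then $\mathbb P(\mathsf{SVP})\to0$.*

Appendix B proves these lemmas and combines them to obtain Theorem 2.3.

## 5 Conclusion and Future Work

We located the threshold for support vector proliferation for every covariance spectrum in the independent features model. It is determined by the margin distribution of population ridge regression and the variance of interpolation.

We have not determined the probability of SVP inside the critical window. Dependent features, such as those of a kernel, also remain open, since Lemmas 4.3 and 4.5 use independence of the coordinates.

## A Additional Related Work

**Support vector proliferation.** Wang and Thrampoulidis (2022) and Cao et al. (2021) give sufficient conditions in mixture models, and Wang et al. (2021) treat multiclass problems. Hsu et al. (2021) also prove a constant-probability converse for certain anisotropic Gaussian models with fixed labels. It does not reach the logarithmic scale of the threshold.

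**Minimum-norm interpolation.** Splitting the spectrum into a head and a tail that acts as a ridge penalty is a technique of Bartlett et al. (2020) and Tsigler and Bartlett (2023). We use it in Lemmas 4.3 and 4.6. Shamir (2022) studies the limit of the interpolator in misspecified models.

**Probabilistic techniques.** The second-moment argument in Lemma 4.4 follows the approach to random projections of Diaconis and Freedman (1984). Treating nearly sparse vectors by a net and a small-ball estimate is standard in the study of random matrices (Rudelson and Vershynin, 2008).

## B Proofs for Independent Features

Positive constants $c,C$ may change between lines. They depend only on $\nu$ and $c_0$, and on $v_0$ where it appears. A subscript $S$ restricts a vector to the coordinates in $S$, and $Z$ to the columns in $S$. We write $Q(t)=\mathbb P(g>t)$, and use $Q(t)\le e^{-t^2/2}$ for $t\ge0$ and $\log Q(t)\sim-t^2/2$ as $t\to\infty$.

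To prove a limit, it suffices to prove it along a further subsequence of an arbitrary subsequence, so we pass to subsequences freely. When $d=\infty$, the sequences $z$ and $\zeta$ appear only with summable weights, or paired with an independent square-summable vector. All series then converge almost surely, and the dimension-free bounds below extend by truncation.

We use the following standard facts.

**(F1)** For deterministic $w$, $\mathbb P(|\langle w,z\rangle|>t)\le2\exp(-ct^2/\|w\|^2)$. In particular, $r$ has bounded sub-Gaussian norm.

**(F2)** For a deterministic matrix $D\succeq0$ with finite trace,

$$\mathbb P(|z^\top Dz-\operatorname{tr}D|>t)\le2\exp\big(-c\min\{t^2/\|D\|_F^2,\ t/\|D\|\}\big).$$

This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1).

**(F3)** For such $D$, with probability at least $1-2e^{-n}$,

$$\|ZDZ^\top-(\operatorname{tr}D)I\|\le C(\sqrt n\,\|D\|_F+n\|D\|).$$

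This follows by applying (F2) to $Z^\top a$ for each $a$ in a $1/4$-net of the unit sphere in $\mathbb R^n$. In particular, $\|Z_S\|\le C\sqrt{n+|S|}$ with the same probability, for a deterministic set $S$.

**(F4)** For a deterministic set $S$ with $1\le|S|\le n$, we have $\|Z_S^\top Z_S/n-I\|=O_P(\sqrt{|S|/n})$ (Vershynin, 2018, Theorem 4.6.1).

**(F5)** For a deterministic matrix $X$, a deterministic vector $\omega$ and a vector $\epsilon$ of independent uniform signs,

$$\mathbb P(\|X\epsilon-\omega\|<\|X\|_F/2)\le2\exp(-c\|X\|_F^2/\|X\|^2)$$

(Rudelson and Vershynin, 2013, Corollary 2.4).

**(F6)** Suppose that $N\to\infty$ and $N^{-1}\log\mathbb Ee^{\rho NW_n}\to\rho^2/2$ for all real $\rho$. Then $N^{-1}\log\mathbb P(\pm W_n>h)\to-h^2/2$ for every $h>0$. This is the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6).

### B.1 Proof of Lemma 4.1

Let $\alpha^{(i)}$ be the coefficient vector of the interpolator without point $i$, padded with a zero in position $i$. Then

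$$K(\alpha-\alpha^{(i)})=(y_i-\langle u^{(i)},z_i\rangle)e_i.$$

Multiplying by $H$ proves the first claim. Multiplying by $y_ie_i^\top K^{-1}$ gives

$$y_i\alpha_i=(K^{-1})_{ii}\big(1-y_i\langle u^{(i)},z_i\rangle\big).$$

If these numbers are all positive, then $\hat\theta=\sum_i(y_i\alpha_i)y_ix_i$ satisfies the KKT conditions of the SVM. ∎

### B.2 Proof of Lemma 4.2

Draw $n+1$ points. Let $E_i$ be the event that SVP holds for the $n$ points other than $i$, and that point $i$ has margin greater than one under their SVM solution. On $E_i$, this solution is feasible for all $n+1$ points, so it is their unique SVM solution. Under it, $i$ is the only point whose margin differs from one. Hence $E_1,\dots,E_{n+1}$ are disjoint. Each has probability $\mathbb E[\mathbf 1_{\mathsf{SVP}}\,p(u)]$. ∎

### B.3 Proof of Lemma 4.3

Rescaling $\Lambda$ changes none of $u$, $H$ and $L$, so we assume $\kappa=1$. Then $L^{-1}=I+\Lambda^{-1}$ and $\Lambda\,\mathbb E[rz]=\Lambda(b-\beta)=\beta$.

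**Splitting the spectrum.** Let $\eta=V^{1/4}$, $J=\{j:\ell_j>\eta\}$ and $T=J^c$. Terms involving $J$ are absent if $J$ is empty. Since $\sum_j\ell_j^2=n\eta^4$, we have $|J|\le n\eta^2$ and $\sum_{j\in J}\ell_j\le n\eta^3$. For $j\in T$ and large $n$, we have $\ell_j\le\lambda_j\le\ell_j+2\ell_j^2\le2\ell_j$. Therefore

$$|n^{-1}\operatorname{tr}\Lambda_T-1|\le3\eta^3,\qquad\|\Lambda_T\|\le2\eta,\qquad\|\Lambda_T\|_F^2\le4nV.\tag{B.1}$$

Set $G=Z_T\Lambda_TZ_T^\top/n$ and $B=Z_J^\top G^{-1}Z_J/n-I$. By (F3), w.h.p.

$$\|G-I\|\le C\eta,\qquad\|Z_J\|\le C\sqrt n,\qquad\|\Lambda_TZ_T^\top\|^2\le n\|\Lambda_T\|\|G\|\le C\eta n.\tag{B.2}$$

In particular, $K\succeq nG$ is invertible. By (F4) and (B.2), $\|B\|=O_P(\eta)$.

**A linear system.** Suppose that $\delta=\Lambda(\phi+Z^\top a/n)$ and $Z\delta=\psi$, and put $\mathbf e=Z_T\Lambda_T\phi_T-\psi$. Substituting the first equation, restricted to $T$, into the second gives $Ga=-\mathbf e-Z_J\delta_J$. Substituting this into the first equation, restricted to $J$, gives $(L_J^{-1}+B)\delta_J=\phi_J-Z_J^\top G^{-1}\mathbf e/n$. Thus

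$$\begin{aligned}\delta_J&=(I+L_JB)^{-1}L_J\big(\phi_J-Z_J^\top G^{-1}\mathbf e/n\big),\\ a&=-G^{-1}(\mathbf e+Z_J\delta_J),\\ \delta_T&=\Lambda_T\phi_T+\Lambda_TZ_T^\top a/n.\end{aligned}\tag{B.3}$$

For any $\psi\in\mathbb R^n$, the system holds with $\phi=0$, $a=nK^{-1}\psi$ and $\delta=H\psi$. Then (B.2) and (B.3) give $\|H\|\le C/\sqrt n$ w.h.p.

Now let $\mathbf r=(r_i)_{i\le n}$. The system also holds with $\phi=\zeta$, $\psi=\mathbf r$, $a=n\alpha-\mathbf r$ and $\delta=u-\beta$. For this choice we claim that

$$\|L\zeta\|=O_P(\sqrt V),\qquad\|\mathbf e\|=O_P(\sqrt{nV}),\qquad\|Z_J^\top\mathbf e\|/n=o_P(\sqrt V).\tag{B.4}$$

Given (B.4), the bounds (B.2) imply $\|Z_J^\top G^{-1}\mathbf e\|/n=o_P(\sqrt V)$. The three lines of (B.3) then yield, in turn,

$$\|\delta_J-\xi_J\|=o_P(\sqrt V),\qquad\|a\|=O_P(\sqrt{nV}),\qquad\|\delta_T-\xi_T\|\le2\eta\|\xi\|+C\sqrt{\eta/n}\,\|a\|=o_P(\sqrt V).$$

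It remains to prove (B.4).

**Moment bounds.** First, $\mathbb E\|L\zeta\|^2\le n^{-1}\sum_j\ell_j^2\,\mathbb E[r^2z_j^2]\le CV$.

Next, let $w_l=\Lambda_T(r_lz_l-\mathbb E[rz])_T$. These vectors are independent and centered, with $\mathbb E\|w_l\|^2\le CnV$. Write $\mathbf e=\mathbf e'+\mathbf e''$, where

$$\mathbf e'_i=\Big(\frac{z_{i,T}^\top\Lambda_Tz_{i,T}}n-1\Big)r_i-\frac{\langle z_{i,T},\beta_T\rangle}n,\qquad\mathbf e''_i=\frac1n\sum_{l\ne i}\langle z_{i,T},w_l\rangle.$$

By (F2), the centered quadratic form above has $L^4$ norm at most $C\|\Lambda_T\|_F$. Also $\|\beta_T\|^2\le nV$. Hence (B.1) and the Cauchy–Schwarz inequality give $\mathbb E(\mathbf e_i')^2\le C(\eta^6+V/n)=o(V)$. By independence, $\mathbb E(\mathbf e_i'')^2\le CV$. This proves the second bound in (B.4), and shows that $\|Z_J^\top\mathbf e'\|/n=o_P(\sqrt V)$.

Finally,

$$Z_J^\top\mathbf e''/n=n^{-2}\sum_{i\ne l}F_{il},\qquad F_{il}=z_{i,J}\langle z_{i,T},w_l\rangle.$$

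The vector $F_{il}$ has mean zero given point $i$, because $w_l$ is centered. It has mean zero given point $l$, because $z_{i,J}$ and $z_{i,T}$ are independent and centered. So $F_{il}$ and $F_{i'l'}$ are uncorrelated unless $\{i,l\}=\{i',l'\}$. Since $\mathbb E\|F_{il}\|^2=|J|\,\mathbb E\|w_l\|^2$, we obtain

$$\mathbb E\|Z_J^\top\mathbf e''/n\|^2\le C|J|V/n\le C\eta^2V=o(V).\qquad∎$$

### B.4 Proof of Lemma 4.4

Let $\Gamma=\operatorname{Cov}(\xi)=n^{-1}\operatorname{Cov}(rLz)$. By (F1) and the Cauchy–Schwarz inequality, $\|\Gamma\|\le C/n$. Since $\operatorname{Var}\|Lz\|^2\le C\sum_j\ell_j^4\le Cn$,

$$\operatorname{tr}\Gamma=\frac{\mathbb E[r^2\|Lz\|^2]-\|L\,\mathbb E[rz]\|^2}n=\sigma^2+O(n^{-1/2}).$$

In particular, $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le C/n$. Call $z$ *typical* if $\|Lz\|^2\le2n$ and $|z^\top\Gamma z-\sigma^2|\le n^{-1/4}$. By (F2), $z$ is typical except with probability $Ce^{-c\sqrt n}$.

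For deterministic $w$, the variable $\langle\xi,w\rangle$ is an average of $n$ i.i.d. centered variables with sub-exponential norm at most $C\|Lw\|$. If $\|Lw\|=O(\sqrt n\log n)$, expanding their logarithmic moment generating function gives

$$\log\mathbb Ee^{\langle\xi,w\rangle}=\tfrac12w^\top\Gamma w+O(\|Lw\|^3/n^2)=\tfrac12w^\top\Gamma w+o(1).\tag{B.5}$$

For fixed $\rho$ and $w=\rho Nyz$, the right side is $\rho^2N/2+o(1)$, uniformly over typical $z$. Conditioning on $(z,y)$ and applying the Chernoff bound with $\rho=h$ proves the first claim. Omitting one summand multiplies the nonnegative left side of (B.5) by $1-1/n$, so the bound still holds.

For the second claim, let $\pi$ be the law of $(z,y)$ conditioned on $A$ and on $z$ being typical. The conditioning event has probability $(1-o(1))\mathbb P(A)$. Define the random function $\Phi(\rho)=\int e^{\rho Ny\langle\xi,z\rangle}d\pi$. By (B.5),

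$$\mathbb E\Phi(\rho)=e^{\rho^2N/2+o(1)},\qquad\mathbb E\Phi(\rho)^2=e^{\rho^2N+o(1)}\iint e^{\rho^2N^2yy'z^\top\Gamma z'}\,d\pi\,d\pi.$$

For typical $z$, we have $\|\Gamma z\|^2\le\|\Gamma\|\,z^\top\Gamma z\le C/n$. By (F1), $|z^\top\Gamma z'|\le n^{-1/4}$ outside a set of pairs of measure at most $Cn^2e^{-c\sqrt n}$. On that set, the Cauchy–Schwarz inequality gives $|z^\top\Gamma z'|\le2$, so the integrand is at most $e^{O(\log^2n)}$. The double integral therefore tends to one.

By Chebyshev's inequality, $N^{-1}\log\Phi(\rho)\to\rho^2/2$ in probability. Realize the samples for all $n$ on one probability space. Along a subsequence, the convergence holds almost surely for all rational $\rho$, and hence for all real $\rho$ by convexity. Applying (F6) under $\pi$ gives

$$\pi(y\langle\xi,z\rangle>h)=e^{-N(h^2/2+o_P(1))},\qquad\pi(y\langle\xi,z\rangle>-h)=1-o_P(1).$$

Both inequalities in the second claim follow. ∎

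### B.5 Proof of Lemma 4.5

Let $w^\flat$ be $\hat w$ with all entries of magnitude above $n^{-1/4}$ replaced by zero. At most $\sqrt n$ entries are replaced. Note that $0\in\mathcal G$, and pass to a subsequence along which $\sup_{w\in\mathcal G}\|w^\flat\|\to\delta_*$. If $\delta_*=0$, the claim holds with $v=0$.

Otherwise choose $w'\in\mathcal G$ with $\|w'^\flat\|\ge\delta_*/2$, and let $v=w'^\flat$. For $w\in\mathcal G$, set

$$S=\{j:|\hat w'_j|>n^{-1/4}\}\cup\{j:|\hat w_j|>n^{-1/8}\}.$$

Then $|S|\le\sqrt n+n^{1/4}$ and $\hat w'_{S^c}=v_{S^c}$. The second set in the union has at most $n^{1/4}$ elements, so $\|v_{S^c}\|\ge\delta_*/2-n^{-1/8}$.

Suppose that the claim fails. Then along a further subsequence there are $w\in\mathcal G$ for which the distance from $\hat w_{S^c}$ to $\operatorname{span}\{v_{S^c}\}$ is bounded below. Consider the pair

$$\big(\langle\hat w_{S^c},z_{S^c}\rangle,\ \langle\hat w'_{S^c},z_{S^c}\rangle\big).$$

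Its covariance matrix is bounded, with determinant bounded below, and all its coefficients are at most $n^{-1/8}$ in magnitude. By Lyapunov's central limit theorem, a subsequence converges in law to a nondegenerate bivariate Gaussian. So, with probability bounded away from zero, the first component exceeds $3$ and the second is below $-3$.

The two sums over $S$ are independent of this pair and have variance at most one. Both lie in $[-2,2]$ with probability at least $1/2$. Since $t_w,t_{w'}\le1$, it follows that $\mathbb P(\langle w,z\rangle>1,\ \langle w',z\rangle<-1)$ is bounded away from zero. But this probability is at most $p(w)+p(w')\le2n^{-1/2}$, a contradiction. ∎

### B.6 Proof of Lemma 4.6

We first state a small-ball estimate, which is proved in Appendix D.

**Lemma B.1.** *Fix $v_0\in(0,1)$, and let $J=\{1,\dots,\lceil v_0n/2\rceil\}$. Let $w$, $t\in\mathbb R$ and $\omega\in\mathbb R^J$ be deterministic, with $1\le\|w\|^2+t^2\le2$. Set $\tilde{\mathbf r}=t\mathbf y-Zw$. With probability at least $1-Ce^{-cn}$,*

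$$\|\tilde{\mathbf r}\|\ge c\sqrt n\qquad\text{and}\qquad\|Z_J^\top\tilde{\mathbf r}/n-\omega\|\ge c.$$

Assume that $V\ge v_0$, and work along the subsequence of Lemma 4.5. By Lemma 4.2, $\mathbb P(\mathsf{SVP},\,u\notin\mathcal G)\le\sqrt n/(n+1)$. It therefore suffices to show that, w.h.p., $\mathsf{SVP}$ and $u\in\mathcal G$ do not both hold.

We have $nV\le nv_0/2+|\{j:\ell_j>v_0/2\}|$. Hence the set $J$ of Lemma B.1 satisfies

$$\lambda_j\ge\kappa\ell_j\ge\kappa v_0/2\qquad(j\in J).\tag{B.6}$$

Let $R$ be a large fixed integer. Constants below do not depend on $R$, although the $o(\cdot)$ terms may. Put

$$m=\min\{d,Rn\},\quad U=\{1,\dots,m\},\quad T=U^c,\quad\tau=\operatorname{tr}\Lambda_T,\quad K_T=Z_T\Lambda_TZ_T^\top.$$

**Bounds on the Gram matrix.** By (F3), w.h.p. $\|Z_J\|\le C\sqrt n$ and $\|Z_U\|\le C\sqrt{Rn}$. Suppose that $T$ is nonempty, so that $m=Rn$. For large $R$, (F3) also gives w.h.p.

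$$Z_UZ_U^\top\succeq\frac m2I,\qquad\|K_T-\tau I\|\le C\big(\sqrt{n\lambda_m\tau}+n\lambda_m\big).\tag{B.7}$$

The last bound is at most $\tau/2+Cn\lambda_m$. Since $K\succeq\lambda_mZ_UZ_U^\top+K_T$, for large $R$ we obtain

$$\|K_T\|\le C(\tau+n\lambda_m),\qquad K\succeq\frac{\tau+m\lambda_m}4I,\qquad\|\hat\theta\|^2=\mathbf y^\top K^{-1}\mathbf y\le\frac{4n}{\tau+m\lambda_m}.\tag{B.8}$$

In particular, $\|u_T\|^2\le\lambda_m\|\hat\theta\|^2\le4/R\le1$. Whether or not $T$ is empty, it follows that $1\le\|\hat u_U\|^2+t_u^2\le2$.

**A net for $\mathcal G$.** Consider the deterministic set

$$\{(\hat w_U,t_w):\ w\in\mathcal G,\ 1\le\|\hat w_U\|^2+t_w^2\le2\}.$$

By Lemma 4.5, it lies within distance $\delta_n$ of a union of at most $(m+1)^{2\sqrt n}$ subspaces of dimension at most $2\sqrt n+2$. The ball of radius $2$ in each subspace has a $1/n$-net with at most $(5n)^{2\sqrt n+2}$ points. The set therefore contains an $o(1)$-net $\mathcal N$ of itself with $|\mathcal N|=e^{o(n)}$.

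Let $D=(\tau/n)\Lambda_J^{-1}$. By a union bound, w.h.p. the conclusions of Lemma B.1 hold for every $(w,t)\in\mathcal N$, with $\omega=Dw_J$. Here $w$ is extended by zero outside $U$.

**The contradiction.** Work on the events above, and suppose that $\mathsf{SVP}$ holds and $u\in\mathcal G$. Choose $(w,t)\in\mathcal N$ within $o(1)$ of $(\hat u_U,t_u)$, and let $\tilde{\mathbf r}=t\mathbf y-Zw$. Since $Z\hat u=t_u\mathbf y$,

$$\|Z_T\hat u_T-\tilde{\mathbf r}\|=o(\sqrt n).\tag{B.9}$$

If $T$ is empty, this contradicts $\|\tilde{\mathbf r}\|\ge c\sqrt n$. Otherwise (B.8) and (B.9) give

$$cn\le\|Z_Tu_T\|^2\le\|K_T\|\|\hat\theta\|^2\le Cn\,\frac{\tau+n\lambda_m}{\tau+Rn\lambda_m}.$$

For large $R$, this forces $n\lambda_m\le C\tau/R$, which has two consequences.

First, $n=\sum_j\ell_j\ge\tau/(\lambda_m+\kappa)$ gives $\kappa\ge\tau/n-\lambda_m\ge\tau/(2n)$. By (B.6), $\|D\|\le4/v_0$.

Second, (B.7) gives $\|K_T-\tau I\|\le C\tau/\sqrt R$. We have $Z_T\hat u_T=t_uK_T\alpha$, and $\|\alpha\|\le4\sqrt n/\tau$ by (B.8). Thus (B.9) implies

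$$\|t_u\tau\alpha-\tilde{\mathbf r}\|\le C\sqrt{n/R}+o(\sqrt n).$$

The identity $u_J=\Lambda_JZ_J^\top\alpha$ can be written as $Z_J^\top(t_u\tau\alpha)/n=D\hat u_J$. Combining these facts,

$$\|Z_J^\top\tilde{\mathbf r}/n-Dw_J\|\le C/\sqrt R+o(1).$$

For large $R$, this contradicts the second conclusion of Lemma B.1. ∎

### B.7 Proof of Theorem 2.3

Since $\mathbb E\mu^2=\|\beta\|^2\le1$, we have $\mathbb P(\mu>-2)\ge3/4$. Set $h=\varepsilon/4$ and $N=\sigma^{-2}$. Pass to a subsequence along which $V$ converges and $\sigma^2\log n\to s\in[0,\infty]$. If $0<s<\infty$, fix an integer $l_0\ge3$ such that $e^{-Nl_0^2h^2/2}\le n^{-2}$ for large $n$.

**Proof of the first claim.** We have $q(1-\varepsilon)\ge\frac34Q(3/\sigma)$, so the hypothesis forces $s<\infty$. By (2.1), $V=O(1/\log n)$, and Lemma 4.3 applies.

Let $\xi^{(i)}$ be $\xi$ without its $i$th summand, and let $\Delta_i=u^{(i)}-\beta-\xi^{(i)}$. Each of $\beta$, $u^{(i)}$, $\xi^{(i)}$ and $\Delta_i$ is independent of point $i$. By (F1), (F2) and a union bound, w.h.p., for all $i$ and each such vector $w$,

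$$|\langle w,z_i\rangle|\le C\sqrt{\log n}\,\|w\|,\qquad\|Lz_i\|^2\le2n.\tag{B.10}$$

Lemmas 4.1 and 4.3 then give, w.h.p., $\|u\|\le2$ and $\|u-u^{(i)}\|\le Cn^{-1/2}(1+\sqrt{\log n}\,\|u^{(i)}\|)$. Hence $\max_i\|u-u^{(i)}\|\le C\sqrt{(\log n)/n}$. Likewise,

$$\|\xi-\xi^{(i)}\|\le(|r_i|\|Lz_i\|+1)/n\le C\sqrt{(\log n)/n}.$$

By Lemma 4.3, $\max_i\|\Delta_i\|=o_P(1/\sqrt{\log n})$. Write $\mu_i=y_i\langle\beta,z_i\rangle$ and $W_i=y_i\langle\xi^{(i)},z_i\rangle$. By (B.10),

$$\max_i\big|y_i\langle u^{(i)},z_i\rangle-\mu_i-W_i\big|=o_P(1).$$

By Lemma 4.1, it suffices to show that $\max_i(\mu_i+W_i)\le1-h$ w.h.p. Note that

$$\mathbb P(\mu>1-\varepsilon)\le2q(1-\varepsilon)=o(1/n).\tag{B.11}$$

If $s=0$, then $\|\xi\|=o_P(1/\sqrt{\log n})$. So $\max_i|W_i|=o_P(1)$ by (B.10), and (B.11) finishes the proof.

If $s>0$, we split the event $\mu_i+W_i>1-h$ according to the value of $W_i$.

- If $W_i\le2h$, then $\mu_i>1-\varepsilon$. This has probability $o(1/n)$ by (B.11).
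- The event $W_i>l_0h$ has probability at most $3n^{-2}$ by Lemma 4.4.
- If $lh<W_i\le(l+1)h$ for an integer $2\le l<l_0$, then $\mu_i>1-(l+2)h$. For large $n$, we have $2e^{-Nl^2h^2/2}\le Q((l-1)h/\sigma)$. By Lemma 4.4, this case has probability at most

$$\mathbb P(\mu>1-(l+2)h)\,Q((l-1)h/\sigma)+n^{-2}\le q(1-3h)+n^{-2}=o(1/n).$$

A union bound over $l$ and $i$ proves the first claim.

**Proof of the second claim.** If $\lim V>0$, apply Lemma 4.6. Otherwise, by Lemma 4.3 and (2.1), the vector $\Delta=u-\beta-\xi$ satisfies $\|\Delta\|=o_P(\sigma)$. By Lemma 4.2, it suffices to show that $np(u)\to\infty$ in probability. Probabilities involving $\xi$ or $\Delta$ below are conditional on the sample.

*Case $s=0$.* Here $\|u-\beta\|=o_P(1/\sqrt{\log n})$. By (F1), w.h.p.

$$p(u)\ge\mathbb P(\mu>1+\varepsilon/2)-n^{-2}\ge q(1+\varepsilon)-2n^{-2}.$$

*Case $s=\infty$.* Here $N\to\infty$ and $N=o(\log n)$. By (F1), w.h.p. $\mathbb P(|\langle\Delta,z\rangle|>1)\le e^{-13N}$. Apply Lemma 4.4 with $A=\{\mu>-2\}$ and levels $4<5$. This gives, w.h.p.,

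$$p(u)\ge\tfrac34e^{-25N/2}-e^{-13N}\ge n^{-1/2}.$$

*Case $0<s<\infty$.* Let $A_l=\{\mu>1+\varepsilon-(l+1)h\}$. Splitting according to the value of $\sigma g$ gives

$$q(1+\varepsilon)\le\sum_{l=0}^{l_0-1}\mathbb P(A_l)e^{-Nl^2h^2/2}+n^{-2}.$$

Along a further subsequence, some fixed $l$ therefore satisfies $n\,\mathbb P(A_l)e^{-Nl^2h^2/2}\to\infty$. Apply the second claim of Lemma 4.4, using its first inequality if $l\ge1$ and its second if $l=0$. W.h.p.,

$$\mathbb P\big(A_l,\ y\langle\xi,z\rangle>(l-\tfrac12)h\big)\ge\tfrac12\mathbb P(A_l)e^{-Nl^2h^2/2}.$$

On this event, $y\langle\beta+\xi,z\rangle>1+h$. By (F1), w.h.p. $\mathbb P(|\langle\Delta,z\rangle|>h)\le n^{-2}$. Hence $np(u)\to\infty$ in probability in all three cases. ∎

### B.8 Proof of Corollary 2.4

We have $\mathbb E\mu=b^\top Lb\ge0$ and $\operatorname{Var}\mu\le1$. Cantelli's inequality gives $\mathbb P(\mu\ge-\varepsilon)\ge\varepsilon^2/(1+\varepsilon^2)$, so

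$$q(1+\varepsilon)\ge\frac{\varepsilon^2}{1+\varepsilon^2}\,Q\Big(\frac{1+2\varepsilon}\sigma\Big).$$

If $(1+2\varepsilon)^2<\liminf2\sigma^2\log n$, then $nq(1+\varepsilon)\to\infty$. If $b=0$, then $q(1-\varepsilon)\le e^{-(1-\varepsilon)^2/(2V)}$, which is $o(1/n)$ when $(1-\varepsilon)^2>\limsup2V\log n$. Both claims follow from Theorem 2.3. ∎

## C Proofs for Concrete Models

### C.1 Proof of Theorem 3.1

We have $b=\mathbb E[(2\varphi(g)-1)g]\,v$. Thus $b$ is a nonnegative multiple of $v$ with $\|b\|\le\sqrt{2/\pi}$, and Assumption 2.2 holds.

The variable $g'=yg$ is standard Gaussian and independent of $(z,y)$. Let $X=\langle\beta,z\rangle+\sigma g'$. Then $\mu+\sigma g=yX$, and $X\sim N(0,\Psi')$ with $\Psi'=\|\beta\|^2+\sigma^2$.

The pair $(X,\langle v,z\rangle)$ is jointly Gaussian with covariance $\|b\|v^\top Lv\ge0$. So, for $t>0$ and given $X>t$, we have $\langle v,z\rangle>0$ with probability at least $1/2$. Given any $(z,g')$ with $\langle v,z\rangle>0$, we have $y=1$ with probability at least $1/2$. Therefore

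$$\tfrac14Q(t/\sqrt{\Psi'})\le q(t)\le2Q(t/\sqrt{\Psi'}).$$

By Theorem 2.3, the conclusion holds with $\Psi'$ in place of $\Psi$. Finally, $c_0\Psi\le\Psi'\le\Psi$ by (2.1). Along any subsequence with $\Psi\to0$, we also have $\mathbb Er^2\to1$, and hence $\Psi'/\Psi\to1$. So the two thresholds agree. ∎

### C.2 Proof of Theorem 3.3

As $n\to\infty$, we have $\kappa\to0$. Let $k=|\{j:\lambda_j\ge\kappa\}|$. Then $k\to\infty$ and $\kappa\sim\lambda_k$. For fixed $t>0$, $\lambda_{\lceil tk\rceil}/\kappa\to1/t$. For $j>k$, $\ell_j\le\lambda_j/\kappa\le(k+1)/j$. Dominated convergence gives

$$\frac{nV}k=\int_0^\infty\ell_{\lceil tk\rceil}^2\,dt\to\int_0^\infty\frac{dt}{(1+t)^2}=1.$$

Moreover, $0\le\lambda_j/\kappa-\ell_j\le(\lambda_j/\kappa)^2$, so

$$n=\sum_j\ell_j=O(k)+\frac1\kappa\sum_{j>k}\lambda_j\sim k\log^\gamma k\cdot\frac{\log^{1-\gamma}k}{\gamma-1}=\frac{k\log k}{\gamma-1}.$$

Hence $\log k\sim\log n$ and $V\sim k/n\sim(\gamma-1)/\log n$.

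Since $\ell_j\to1$ for each fixed $j$, we have $\mu\to y\langle b,z\rangle$ in $L^\infty$, and $\sigma^2\log n\to s:=(\gamma-1)(1-\|b\|^2)$. For fixed $\varepsilon>0$ and large $n$,

$$q(1-\varepsilon)\le Q\Big(\frac{1-2\varepsilon-\mu_*}\sigma\Big),\qquad q(1+\varepsilon)\ge\mathbb P\big(y\langle b,z\rangle>\mu_*-\varepsilon\big)\,Q\Big(\frac{1+3\varepsilon-\mu_*}\sigma\Big).$$

The probability multiplying the last $Q$ is a positive constant. If $1-\mu_*>\sqrt{2s}$, then $nq(1-\varepsilon)\to0$ for small $\varepsilon$. If $1-\mu_*<\sqrt{2s}$, then $nq(1+\varepsilon)\to\infty$ for small $\varepsilon$. Theorem 2.3 completes the proof. ∎

## D Proof of the Technical Lemma

### D.1 Proof of Lemma B.1

The entries $\tilde r_i$ are i.i.d. with bounded sub-Gaussian norm, and

$$\mathbb E\tilde r_i^2=t^2-2t\langle b,w\rangle+\|w\|^2\ge(1-\|b\|)(t^2+\|w\|^2)\ge c_0.$$

By the Paley–Zygmund and Chebyshev inequalities, there are positive constants with $\mathbb P(c_1\le|\tilde r_i|\le C_1)\ge c_2$. The first claim follows from the Chernoff bound for binomial variables.

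For the second claim, take an independent copy of the sample, marked with primes. Let $X_i=\tilde r_iz_{i,J}-\tilde r'_iz'_{i,J}$. Call $i$ *good* if both $|\tilde r_i|$ and $|\tilde r'_i|$ lie in $[c_1,C_1]$, and $\|X_i\|^2\ge c_1^2|J|$.

The ratios $\|z_{i,J}\|^2/|J|$ and $\|z'_{i,J}\|^2/|J|$ tend to one in probability, and $\langle z_{i,J},z'_{i,J}\rangle/|J|$ tends to zero. So for large $n$, the indices are good independently, each with probability at least $c_2^2/2$. Let $X$ be the matrix whose columns are the $X_i$ with $i$ good. By the Chernoff bound and (F3), except with probability $Ce^{-cn}$,

$$\|X\|_F\ge4c_3n,\qquad\|X\|\le C_1(\|Z_J\|+\|Z'_J\|)\le C\sqrt n$$

for a constant $c_3>0$.

The $X_i$ are independent and symmetric. Thus $\sum_iX_i$ has the same law as $\sum_i\epsilon_iX_i$, where the $\epsilon_i$ are independent uniform signs. Condition on both samples and on the signs of the indices that are not good, and apply (F5). This gives $\mathbb P(\|\sum_iX_i\|<2c_3n)\le Ce^{-cn}$. Finally, by independence of the two samples and the triangle inequality,

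$$\mathbb P\big(\|Z_J^\top\tilde{\mathbf r}/n-\omega\|<c_3\big)^2\le\mathbb P\Big(\Big\|\sum_iX_i\Big\|<2c_3n\Big)\le Ce^{-cn}.\qquad∎$$
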